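# Counting Sparse Solutions Just Beyond the RIP Conditions for Compressed Sensing with Tight Frames

Claude

*Autonomous unpublished manuscript*

Wang and Wang proved that $l_1$-analysis stably recovers signals that are nearly $k$-sparse in a tight frame whenever $\delta_a+C_{a,b,k}\theta_{a,b}<1$, and in particular whenever $\delta_k+\theta_{k,k}<1$. This paper studies the effect of replacing 1 by $1+\gamma$. For the identity frame and every $\gamma>0$, we construct matrices that satisfy all the relaxed conditions with $b\le 2k-a$ and give identical measurements to superpolynomially many well-separated sparse signals. For small $\gamma$ and every tight frame, we prove a noise-stable upper bound on the number of such signals. When $a=1$, the logarithms of the two bounds agree asymptotically as $\gamma\to0$ and the ratio of frame size to sparsity grows faster than every power of $1/\gamma$. Under the randomized exponential time hypothesis, the relaxed conditions also rule out polynomial-time recovery, even when the sparse solution is unique.

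## 1. Introduction

Compressed sensing seeks to estimate a signal $f\in\mathbb R^n$ from measurements
$$y=\Phi f+z,$$
where $\Phi\in\mathbb R^{m\times n}$ is known and the error $z$ lies in a given set $B$. Let $D\in\mathbb R^{n\times d}$ be a tight frame, normalized by $DD^*=I$. We call $f$ *$k$-sparse in terms of $D$* if $D^*f$ has at most $k$ nonzero entries. The $l_1$-analysis method estimates such signals by solving
$$\min_f\|D^*f\|_1\quad\text{subject to}\quad \Phi f-y\in B. \tag{1}$$

Its guarantees are usually expressed through two constants. The constant $\delta_k$ of the restricted isometry property (RIP) adapted to $D$ [1] is the least number such that
$$\big|\|\Phi Dx\|_2^2-\|Dx\|_2^2\big|\le\delta_k\|Dx\|_2^2$$
for all $k$-sparse $x$. The restricted orthogonality constant $\theta_{a,b}$ is the least number such that
$$|\langle\Phi Dx,\Phi Dx'\rangle-\langle Dx,Dx'\rangle|\le\theta_{a,b}\|x\|_2\|x'\|_2$$
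for all $a$-sparse $x$ and $b$-sparse $x'$. The two supports may overlap.

Known sufficient conditions for stable recovery include $\delta_{2k}<0.08$ [1], $\delta_k<0.307$ [2], $\delta_k<1/3$ [3], and $\delta_{tk}<t/(4-t)$ for $t<4/3$ [4]. Wang and Wang [5], extending a theorem of Cai and Zhang [6], showed that for integers $1\le a\le k$ and $b\ge1$ it suffices to have
$$\delta_a+C_{a,b,k}\theta_{a,b}<1,\qquad C_{a,b,k}=\max\Big\{\frac{2k-a}{\sqrt{ab}},\sqrt{\frac{2k-a}{a}}\Big\}.$$
The case $a=b=k$ is $\delta_k+\theta_{k,k}<1$. For $D=I$ and unit columns of coherence $\mu$, the case $a=b=1$ is the classical condition $(2k-1)\mu<1$ [7]. Taking $b>2k-a$ gives a more restrictive condition than $b=2k-a$.

We ask what survives under the relaxed condition
$$\delta_a+C_{a,b,k}\theta_{a,b}\le1+\gamma. \tag{2}$$
The sharpness example in [6] consists of two sparse signals with equal measurements. This leaves room for two improvements. A decoder might return a short list containing the signal, or it might efficiently recover every signal that is the only sparse solution of its own measurements.

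The closest earlier work is that of Abo Khamis et al. [8] on list versions of sparse approximation. Their coherence bounds on the list size restrict how the supports overlap, and their examples show that the coherence hypothesis is needed up to constant factors. Çivril [9] proved hardness results for sparse approximation at larger coherence. Neither work determines what happens immediately above the recovery threshold.

We show that the first improvement is impossible for every $\gamma>0$, and so is the second under the randomized exponential time hypothesis. For $a=1$, the largest number of sparse solutions allowed by (2) is
$$\exp\Big((1+o(1))\frac{\log^2(d/k)}{2\log(1/\gamma)}\Big)$$
as $\gamma\to0$ and $\log(d/k)/\log(1/\gamma)\to\infty$. The lower bound also holds for $a=b=k$, although we do not obtain a matching upper bound in that case.

The example uses the classical symplectic graphs and their maximal cliques [10]. The abundance of subspaces over a finite field was used for a different RIP lower bound in [11]. The upper bound uses an entropy decrement in the spirit of correlation rounding [12]. The hardness proof groups a formula into blocks of square-root size, an idea familiar from [13]. Section 2 develops the tools, and Section 3 states and proves the main results.

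## 2. Preliminaries

Throughout, $1\le a\le k\le d$, logarithms are natural, and $H$ denotes entropy. The vector $u_{[a]}$ keeps the $a$ entries of $u$ that are largest in modulus, and $u_{-[a]}=u-u_{[a]}$. Define the norm
$$\alpha(u)=\|u_{[a]}\|_2/\sqrt a .$$
The nearly sparse signals consistent with $y$ form the set
$$\mathcal C=\{f:\ \alpha(D^*\Phi^*(\Phi f-y))\le\varepsilon,\ \ \|(D^*f)_{-[k]}\|_1\le\sigma\}.$$
This covers both noise models of [5], since $\alpha(D^*\Phi^*z)$ is at most $\|D^*\Phi^*z\|_\infty$ and at most $\sqrt{(1+\delta_a)/a}\,\|z\|_2$. We put
$$\rho=\frac8\gamma\Big(\sqrt k\,\varepsilon+\frac{\sigma}{\sqrt k}\Big).$$

We begin with two known facts.

**Lemma 1** ([14]). *If $\|w\|_\infty\le t$ and $\|w\|_1\le lt$ for a positive integer $l$, then $w$ is a convex combination of $l$-sparse vectors $w_i$ with $\|w_i\|_1=\|w\|_1$ and $\|w_i\|_\infty\le t$.*

**Lemma 2.** *Let $Q$ maximize entropy over a convex set of probability vectors, let $Q'$ belong to the set, and put $\omega=1-\frac12\|Q-Q'\|_1$. Then*
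$$H(Q)-H(Q')\ge\log\frac1{2\omega}.$$

*Proof.* The Pythagorean inequality [15] gives $\mathrm{KL}(Q'\|Q)\le H(Q)-H(Q')$. The Bretagnolle–Huber inequality [16, Lemma 2.6] gives $\omega\ge\frac12e^{-\mathrm{KL}(Q'\|Q)}$. $\square$

The next lemma carries the basic estimate of [5, 6] past the threshold.

**Lemma 3.** *Assume (2) with $0<\gamma\le1/9$. For $h\in\mathbb R^n$, let $u=D^*h$ and $\nu=\alpha(D^*\Phi^*\Phi h)$. Then*
$$\alpha(u)\le(1+6\gamma)\frac{\|u_{-[a]}\|_1}{2k-a}+6\nu, \tag{3}$$
$$\frac{\|u_{[a]}\|_1}{a}\le(1+6\gamma)\frac{\|u\|_1}{2k}+6\nu, \tag{4}$$
$$\|u\|_2\le\frac{3\|u\|_1}{\sqrt k}+8\sqrt k\,\nu. \tag{5}$$

*Proof.* Put $\theta=\theta_{a,2k-a}$, $\Theta=\theta\sqrt{(2k-a)/a}$, and $\delta=\min\{\delta_a,\theta\}$. As in [5, (32)], we have $\Theta\le C_{a,b,k}\theta_{a,b}$. This follows by monotonicity when $b\ge2k-a$, and by averaging over $b$-subsets of the second support otherwise. Thus $\delta+\Theta\le1+\gamma$. Since $\delta\le\Theta$, we also have $1-\delta-\gamma\ge(1-3\gamma)/2\ge1/3$.

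Write $v=u_{[a]}$, $w=u_{-[a]}$, $\alpha=\alpha(u)$, and $\tau=\|w\|_1/(2k-a)$. To prove (3), we may assume $\tau<\alpha$. With $E=D^*(\Phi^*\Phi-I)D$, tightness gives
$$\|v\|_2^2+\langle v,Ev\rangle+\langle v,Ew\rangle=\langle v,D^*\Phi^*\Phi h\rangle\le a\alpha\nu .$$
The definitions of both constants apply to $\langle v,Ev\rangle$, so $|\langle v,Ev\rangle|\le\delta a\alpha^2$. Lemma 1 with $t=\alpha$ and $l=2k-a$ gives $|\langle v,Ew\rangle|\le a\alpha\Theta\sqrt{\alpha\tau}$. Hence
$$(1-\delta)\alpha\le\Theta\sqrt{\alpha\tau}+\nu\le(1-\delta+\gamma)\frac{\alpha+\tau}2+\nu .$$
Rearranging yields $\alpha\le\tau+(2\gamma\tau+2\nu)/(1-\delta-\gamma)$, which proves (3).

For (4), use $\|v\|_1/a\le\alpha$, multiply (3) by $2k-a$, and add $\|v\|_1$. For (5), combine $\|u\|_2^2\le a\alpha^2+\alpha\|u\|_1$ with the consequence $\alpha\le2\|u\|_1/k+6\nu$ of (3). $\square$

Our key structural tool says that well-separated solutions behave like nearly disjoint sign vectors of a common height. For $x\in\mathbb R^d$, let $S_x$ be a set of $k$ indices carrying its largest entries in modulus. Let $\chi_x$ equal the sign of $x$ on $S_x$, with the sign of zero taken as $1$, and vanish elsewhere.

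**Lemma 4.** *There are absolute constants $K\ge1$ and $\gamma_0>0$ with the following property. Assume (2) with $0<\gamma\le\gamma_0$. Let $\mathcal F\subset D^*\mathcal C$ be a finite set of at least two vectors whose pairwise Euclidean distances exceed $\rho$. Then there is $\lambda>\varepsilon/\gamma$ such that all distinct $x,x'\in\mathcal F$ satisfy*
$$|S_x\cap S_{x'}|\le K\gamma k,\qquad \|x-x'-\lambda(\chi_x-\chi_{x'})\|_1\le K\gamma k\lambda. \tag{6}$$

*Proof.* Fix a pair and put $u=x-x'$ and $\lambda=\lambda_{xx'}=\|u\|_1/(2k)$. Lemma 3 applies with $\nu\le2\varepsilon$. By (5) and $\|u\|_2>\rho$,
$$\gamma\lambda>\varepsilon+\sigma/k .$$
By (4), $\|u_{[k]}\|_1\le(1+18\gamma)k\lambda$.

Arrange the numbers $|u_j|$ for $j\in S_x\cup S_{x'}$, together with $|S_x\cap S_{x'}|$ zeros, as $c_1\ge\dots\ge c_{2k}$. Their sum lies between $2k\lambda-2\sigma$ and $2k\lambda$. Therefore
$$\sum_i|c_i-c_k|=2\sum_{i\le k}c_i-\sum_ic_i\le38\gamma k\lambda .$$
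It follows that $2k|c_k-\lambda|\le40\gamma k\lambda$, and hence
$$\lambda|S_x\cap S_{x'}|+\sum_{j\in S_x\cup S_{x'}}\big||u_j|-\lambda\big|\le78\gamma k\lambda. \tag{7}$$
This bounds the intersection. Since $x'$ has $l_1$ norm at most $\sigma$ outside $S_{x'}$, it also gives
$$\sum_{j\in S_x\setminus S_{x'}}|x_j-\lambda\chi_x(j)|\le79\gamma k\lambda. \tag{8}$$
Use (8) and its counterpart for $x'$ on the symmetric difference, (7) on the intersection, and the tail bounds for the remaining terms. We obtain $\|u-\lambda(\chi_x-\chi_{x'})\|_1=O(\gamma k\lambda)$.

It remains to choose one $\lambda$ for all pairs. If $x,x',x''$ are distinct and $\gamma_0$ is small, then $S_x\setminus(S_{x'}\cup S_{x''})$ has at least $k/2$ elements. Applying (8) twice on this set gives
$$|\lambda_{xx'}-\lambda_{xx''}|\le158\gamma(\lambda_{xx'}+\lambda_{xx''}).$$
Any two pairs are linked by at most two such comparisons. Thus all the numbers $\lambda_{xx'}$ agree within a factor $1+O(\gamma)$, and any one of them satisfies (6). $\square$

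## 3. Sparse Solutions Beyond the RIP Conditions

We first give the example.

**Theorem 5.** *Let $q$ be a prime power, let $r\ge2$, and put*
$$k=\frac{q^r-1}{q-1},\qquad d=(q^r+1)k,\qquad D=I_d .$$
*There are an explicit rational matrix $\Phi$ and a vector $y$ such that:*

(i) *for all $1\le a\le k$ and $1\le b\le2k-a$,*
$$\delta_a+C_{a,b,k}\theta_{a,b}<1+\frac1{q-1};$$

(ii) *the system $\Phi x=y$ has exactly $\prod_{i=1}^r(q^i+1)$ solutions that are $k$-sparse. Each has norm $\sqrt k$, and their pairwise distances exceed $\sqrt k$.*

*Remark 6.* The number of solutions exceeds $d^{\log d/(8\log q)}$. Thus, for every $\gamma>0$, the condition $\delta_k+\theta_{k,k}<1+\gamma$ does not permit lists of polynomial size, even if a relative error of $1/2$ is accepted.

For this conclusion, $O_\gamma(k\log(d/k))$ rows suffice. By the covering argument of [17], a Gaussian matrix with that many rows is, with positive probability, nearly isometric on every span of $2k$ columns of $\Phi$. Multiplying by it changes $\delta_k+\theta_{k,k}$ as little as desired and preserves all equalities of measurements.

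*Proof.* Equip $\mathbb F_q^r\times\mathbb F_q^r$ with the symplectic form
$$[(v,w),(v',w')]=v\cdot w'-w\cdot v'.$$
Index the coordinates by its $d$ one-dimensional subspaces, called points. A *Lagrangian* is an $r$-dimensional subspace on which the form vanishes. Each Lagrangian equals its own orthogonal complement and contains $k$ points. There are $\prod_{i=1}^r(q^i+1)$ of them [10].

Put $s=q^{r-1}$ and $k'=k-s=(s-1)/(q-1)<s$. Let $A$ be the $0/1$ matrix recording orthogonality of points, including the diagonal, and let $J$ be the all-ones matrix. The rows of $A$ are the indicators of the hyperplanes. Counting the points in one hyperplane and in the intersection of two gives
$$A\mathbf 1=\frac{d-1}q\mathbf 1,\qquad A^2=s^2I+\frac{s^2-1}{q-1}J .$$
Define
$$G=I+\frac{J-2A}{2s}.$$
Then $G\mathbf 1=\kappa\mathbf 1$ with $\kappa>0$, and the eigenvalues of $G$ on $\mathbf 1^\perp$ belong to $\{0,2\}$. Hence $G=2\Pi+(\kappa/d)J$ for a rational orthogonal projection $\Pi$. Write $\kappa/d=i/j$ with positive integers $i,j=O(d^2)$. Form $\Phi$ by stacking two copies of $\Pi$ and $ij$ copies of the row $\mathbf 1^*/j$. Then $\Phi^*\Phi=G$, and $\Phi$ is computable in time polynomial in $d$.

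Every entry of $G-I$ has modulus $1/(2s)$. Therefore $\delta_a\le a/(2s)$ and $\theta_{a,b}\le\sqrt{ab}/(2s)$. The sum in (i) is thus at most $k/s<q/(q-1)$.

Let $S$ be a Lagrangian. A point of $S$ is orthogonal to all $k$ points of $S$, and a point outside $S$ is orthogonal to exactly $k'$ of them. Hence
$$A\mathbf 1_S=s\mathbf 1_S+k'\mathbf 1,\qquad G\mathbf 1_S=\frac{k-2k'}{2s}\mathbf 1 .$$
So $y=\Phi\mathbf 1_S$ does not depend on $S$. Distinct Lagrangians share at most $k'$ points, so their indicators have squared distance at least $2s>k$.

Conversely, let $x$ be a $k$-sparse solution. Taking the inner product of $Gx=G\mathbf 1_S$ with $\mathbf 1$ gives $\sum_px_p=k$, and then
$$(J-A)x=s(\mathbf 1-x). \tag{9}$$
Suppose that $x$ has $t$ negative entries, with total modulus $\beta$. Each entry on the left of (9) lies in $[-\beta,k+\beta]$, so
$$-\frac{k'+\beta}{s}\le x_p\le1+\frac\beta s .$$
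Summing over the positive entries gives $k+\beta\le(k-t)(1+\beta/s)$, that is, $t(s+\beta)\le\beta k'$. If $t\ge1$, summing over the negative entries gives
$$\beta s\le t(k'+\beta)<t(s+\beta)\le\beta k',$$
which contradicts $k'<s$.

Thus $0\le x_p\le1$ for all $p$, and $x$ is the indicator of $k$ points. By (9), these points are pairwise orthogonal. Their span therefore has dimension at most $r$, so they form a Lagrangian. $\square$

The next theorem limits the number of solutions for every tight frame, in the presence of noise.

**Theorem 7.** *There is an absolute constant $C$ such that, if (2) holds with $0<\gamma<1/C$, then $\mathcal C$ is covered by at most $L$ closed Euclidean balls of radius $\rho$, where*
$$\log L=\frac{a\,\log(2d/k)\,\log\big(Cd/(\gamma k)\big)}{2\log\big(1/(C\gamma)\big)}+\log\frac1\gamma. \tag{10}$$
*In particular, at most $L$ signals that are $k$-sparse in terms of $D$ share the same noiseless measurements.*

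*Remark 8.* For fixed $\gamma$, the radius $\rho$ has the same dependence on the noise, the tail, and $k$ as the error bounds of [5]. When $a$ is large, a simpler estimate is better than (10). By (6), any $\lfloor K\gamma k\rfloor+1$ indices lie in at most one set $S_x$, so $(ed/k)^{1+K\gamma k}$ balls also suffice.

*Proof.* Since $D^*$ is an isometry, it suffices to bound the size of a family $\mathcal F$ as in Lemma 4. A maximal separated family then supplies the centers. Rescale so that $\lambda=1$, and hence $\varepsilon\le\gamma$.

Let $A_x=\{(j,\chi_x(j)):j\in S_x\}$, and let $U_x$ be the uniform distribution on $A_x$. For nonempty $\mathcal G\subset\mathcal F$, let $Q_{\mathcal G}$ maximize entropy over the convex hull of $\{U_x:x\in\mathcal G\}$. Put
$$R(\mathcal G)=H(Q_{\mathcal G})-\log k\in[0,\log(2d/k)].$$

Suppose that $|\mathcal G|\ge1/\gamma$, and write $R=R(\mathcal G)$. We construct a random subfamily on which $R$ decreases, with a controlled loss of cardinality. Write $Q_{\mathcal G}=\sum_x\pi(x)U_x$ and $\bar x=\sum_x\pi(x)x$. Choose $X$ uniformly from $\mathcal G$, and then choose a uniform ordered tuple $P$ of $a$ distinct elements of $A_X$. Define
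$$\varphi_P(u)=\frac1a\sum_{(j,\xi)\in P}\xi u_j\le\frac{\|u_{[a]}\|_1}a .$$
Let $\zeta(x,P)$ be the least positive integer with $\varphi_P(x-\bar x)\ge1-\gamma\zeta(x,P)$. Put $\zeta=\zeta(X,P)$ and
$$\mathcal G'=\{x\in\mathcal G:\ P\subset A_x,\ \zeta(x,P)=\zeta\}.$$
This family contains $X$ and is determined by $(P,\zeta)$.

*Step 1 (the loss of cardinality).* Averaging (6) over $x'$ with weights $\pi$, and treating $x'=x$ separately, gives
$$\mathbb E\big[|1-\varphi_P(X-\bar x)|\ \big|\ X=x\big]\le\frac1k\sum_{j\in S_x}|\chi_x(j)-x_j+\bar x_j|\le2K\gamma+\pi(x).$$
Since $\mathbb E\pi(X)=1/|\mathcal G|\le\gamma$, we obtain $\mathbb E\zeta\le K_1:=2K+2$. Comparison with a geometric distribution gives $H(\zeta)\le1+\log K_1$.

Each entry of $P$ has law $|\mathcal G|^{-1}\sum_xU_x$, so $H(P)\le a(R+\log k)$. Moreover,
$$H(P\mid X)=\log\frac{k!}{(k-a)!}\ge a(\log k-1).$$
Using $H(X\mid P,\zeta)\le\mathbb E\log|\mathcal G'|$, we conclude that
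$$\log|\mathcal G|-\mathbb E\log|\mathcal G'|\le H(P)+H(\zeta)-H(P\mid X)\le a(R+K_2), \tag{11}$$
where $K_2=2+\log K_1$.

*Step 2 (the decrease of $R$).* Define $\bar x'$ from $Q_{\mathcal G'}$ as $\bar x$ was defined from $Q_{\mathcal G}$. Put $u=\bar x'-\bar x$ and $\omega=1-\frac12\|Q_{\mathcal G'}-Q_{\mathcal G}\|_1$. We have $\chi_x(j)=k\big(U_x(j,1)-U_x(j,-1)\big)$, so averaging (6) gives
$$\|u\|_1\le2k(1-\omega)+K\gamma k .$$
By the definition of $\mathcal G'$, $\varphi_P(u)\ge1-\gamma\zeta$. Since $u$ is an average of differences of elements of $D^*\mathcal C$, inequality (4) applies with $\nu\le2\gamma$. Hence
$$1-\gamma\zeta\le(1+6\gamma)(1-\omega+K\gamma/2)+12\gamma .$$
It follows that $\omega\le K_3\gamma\zeta$, where $K_3=K+19$. Lemma 2 and the monotonicity of $R$ now give
$$R-R(\mathcal G')\ge\Delta:=\max\Big\{0,\log\frac1{2K_3\gamma\zeta}\Big\}.$$
Here $\Delta\le\log(1/\gamma)$. By Jensen's inequality,
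$$\mathbb E\Delta\ge\Lambda:=\log\frac1{2K_1K_3\gamma},$$
and $\Lambda>0$ if $C$ is large enough.

*Step 3 (an extremal subfamily).* For $t\ge0$, define the increasing function
$$F(t)=\frac{at\,\big(t+\log(1/\gamma)+2K_2+1\big)}{2\Lambda}.$$
Step 2 yields
$$F(R)-F(R(\mathcal G'))\ge F(R)-F(R-\Delta)\ge\frac{a\Delta}{\Lambda}\Big(R+K_2+\frac12\Big).$$
Taking expectations and using (11), we find
$$\mathbb E\big[\log|\mathcal G'|-F(R(\mathcal G'))\big]>\log|\mathcal G|-F(R(\mathcal G)).$$
Consequently, a nonempty subfamily that maximizes $\log|\mathcal G|-F(R(\mathcal G))$ has fewer than $1/\gamma$ members. Comparing it with $\mathcal F$ gives
$$\log|\mathcal F|\le F(\log(2d/k))+\log(1/\gamma),$$
which proves (10). $\square$

Let $L_a(t,\gamma)$ be the largest number of $k$-sparse signals with the same noiseless measurements, taken over all $k\ge a$, all $b$, all tight frames with $d\le tk$, and all matrices satisfying (2).

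**Corollary 9.** *Fix $a$. As $\gamma\to0$ and $\log t/\log(1/\gamma)\to\infty$,*
$$(1-o(1))\frac{\log^2t}{2\log(1/\gamma)}\le\log L_a(t,\gamma)\le(a+o(1))\frac{\log^2t}{2\log(1/\gamma)}.$$

*Proof.* The upper bound follows from (10). For the lower bound, let $q$ be the least power of two with $q\ge1+1/\gamma$, and let $r$ be the largest integer with $q^r+1\le t$. Theorem 5 gives at least $q^{r(r+1)/2}$ solutions, with $\log q\sim\log(1/\gamma)$ and $r\sim\log t/\log q$. $\square$

*Remark 10.* The normalized columns in Theorem 5 have coherence $\mu=1/(2s-1)$, and $(2k-1)\mu<1+1/(q-1)$. The case $a=1$ of Corollary 9 therefore also gives the sharp asymptotic exponent under the condition $(2k-1)\mu\le1+\gamma$.

Finally, we consider the cost of finding the solutions. The randomized exponential time hypothesis asserts that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{c_0N})$.

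**Theorem 11.** (i) *Assume (2) with $\gamma$ below a sufficiently small absolute constant. Then all solutions of $\Phi f=y$ that are $k$-sparse in terms of $D$ can be found by solving $d^{O(a\log d)}$ linear programs of polynomial size.*

(ii) *Assume the randomized exponential time hypothesis. There is $c>0$ such that, for every fixed $\gamma\in(0,1/2]$, no bounded-error randomized algorithm solves the following problem in time $O(d^{\,c\log d/\log(1/\gamma)})$. The input consists of $k$, a rational matrix $\Phi$ with $d$ columns, and a rational vector $y$, of total length polynomial in $d$. It is promised that (2) holds for $D=I$ and all $a\le k$, $b\le2k-a$, and that $\Phi x=y$ has exactly one $k$-sparse solution. The task is to find that solution.*

*Remark 12.* Under this hypothesis, for fixed $a$ and small fixed $\gamma$, the cost of recovery jumps from polynomial below the bound of [5] to $d^{\Theta(\log d)}$ above it. Part (ii) also covers $\delta_k+\theta_{k,k}\le1+\gamma$, and it applies to any implementation of the nonconvex methods suggested in [5]. The uniqueness promise concerns the given $y$. We do not claim that $\Phi$ is injective on all $k$-sparse vectors.

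*Proof.* (i) Let $V=D^*\ker\Phi$. By (3), every $u\in V$ satisfies $\alpha(u)\le2\|u\|_1/k$, and hence $\|u\|_\infty\le2\sqrt a\,\|u\|_1/k$. Extend each coordinate functional from $V$ by the Hahn–Banach theorem. This gives a matrix $W$ with $Wu=u$ on $V$ and entries of modulus at most $2\sqrt a/k$. Such a matrix can be found by linear programming.

Let $\hat f$ solve (1) with $B=\{0\}$, and put $\hat x=D^*\hat f$. Let $x=D^*f\ne\hat x$ come from a $k$-sparse solution, with support $S$. Put $u=x-\hat x$ and $\lambda=\|u\|_1/(2k)$.

We use Maurey's sampling argument. Choose the vector $2k\operatorname{sgn}(u_j)We_j$ with probability $|u_j|/\|u\|_1$. Its mean is $u/\lambda$, and its entries are bounded by $4\sqrt a$. By Hoeffding's inequality, some average $g$ of $O(a\log d)$ such vectors satisfies $\|g-u/\lambda\|_\infty<1/4$. Therefore
$$S_1:=\{j:|x_j|\ge\lambda/2\}\ \subset\ T:=\{j:|\hat x_j+\lambda g_j|\ge\lambda/4\}\ \subset\ S .$$
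The inequality $\|x-u\|_1\le\|x\|_1$ implies
$$k\lambda\le\sum_j\min\{|x_j|,|u_j|\}\le\frac{k\lambda}2+\sqrt{k|S_1|}\,\alpha(u).$$
Since $\alpha(u)\le4\lambda$, we get $|T|\ge k/64$.

For every nonzero $v\in V$, Cauchy–Schwarz and (3) now give
$$\|v_{S\setminus T}\|_1\le\sqrt{63/64}\;k\alpha(v),$$
$$\|v_{S^c}\|_1\ge\|v_{-[a]}\|_1-(k-a)\alpha(v)\ge(1-12\gamma)k\alpha(v).$$
For small $\gamma$, the second quantity exceeds the first. Thus $f$ is the unique minimizer of $\|(D^*f')_{T^c}\|_1$ subject to $\Phi f'=y$.

There are $d^{O(a\log d)}$ possible averages $g$. For each of them, $T$ takes $O(d)$ values as $\lambda$ ranges over $(0,\infty)$. Solve all the resulting programs, include $\hat f$, and keep the sparse outputs.

(ii) We use two published results. First, if 3-SAT restricted to formulas with at most one solution has randomized $O(2^{\eta N})$ algorithms for every $\eta>0$, then so does 3-SAT [18]. Second, for every $\eta>0$, a 3-CNF formula can be written in time $2^{\eta N}\operatorname{poly}(N)$ as a disjunction of at most $2^{\eta N}$ 3-CNF formulas on the same variables, each with $O_\eta(N)$ clauses [19]. If the original formula has at most one solution, so does each of these.

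Replacing the occurrences of a variable by copies joined in a cycle of implications preserves the number of solutions and increases the size only linearly. The hypothesis therefore gives $c_1>0$ for which the following task has no randomized $O(2^{c_1N})$ algorithm: solve a uniquely satisfiable formula with at most $N$ variables and $N$ clauses, where each clause has at most three literals and each variable occurs between one and three times.

Let $q=2^\ell$ be the least power of two with $q\ge1+1/\gamma$, so that $\log q\le3\log(1/\gamma)$. Given such a formula with $N$ large, put $g=\lceil\sqrt{6N/\ell}\,\rceil$. Divide the variables into $g$ groups and the clauses into $g$ groups, each of size at most $\lceil N/g\rceil$. The occurrences form a bipartite multigraph on these groups, with maximum degree at most $3\lceil N/g\rceil\le g\ell$. By König's theorem, its edges can be properly colored with $g\ell$ colors in polynomial time. Divide the colors into $g$ bundles of size $\ell$.

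Put $r=3g$ and identify $\mathbb F_q$ with $\{0,1\}^\ell$. Consider symmetric $r\times r$ matrices $M$ indexed by the variable groups, the clause groups, and the bundles. The entry belonging to a group and a bundle stores one bit for each edge at that group whose color lies in that bundle. Define the set $W_i$ of allowed $i$th columns by requiring all unused bits and entries to be zero, together with the following rules.

- In the column of a variable group, all occurrences of each variable carry the same bit.
- In the column of a clause group, the bits satisfy its clauses.
- In the column of a bundle, the two copies of each edge bit agree.

Symmetric matrices with $Me_i\in W_i$ for all $i$ correspond bijectively to satisfying assignments.

Take $\Phi$ and $y$ from Theorem 5. Delete the columns indexed by points spanned by a vector $(0,w)$, or by a vector $(e_i,w)$ with $w\notin W_i$. Deleting columns preserves (2). The Lagrangians that avoid the points of the first kind are exactly the graphs $\{(v,Mv):v\in\mathbb F_q^r\}$ of symmetric matrices $M$. Such a graph avoids the points of the second kind exactly when $Me_i\in W_i$ for all $i$. By Theorem 5(ii), the new system has exactly one $k$-sparse solution, and this solution reveals the satisfying assignment.

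The construction takes time $2^{O(\sqrt{N\ell})}$. The number $d$ of remaining columns satisfies $k\le d\le q^{2r}\le k^4$, so the input length is polynomial in $d$. Moreover,
$$\frac{\log^2d}{\log(1/\gamma)}\le12r^2\log q=O(N),$$
with an absolute implied constant once $N\ge\ell$. For sufficiently small $c$, an algorithm as in (ii) would contradict the choice of $c_1$. $\square$

## 4. Conclusion

The constant 1 in $\delta_k+\theta_{k,k}<1$ cannot be raised by allowing lists of polynomial size. Under the randomized exponential time hypothesis, it also cannot be raised by asking an efficient decoder to recover only unique sparse solutions. Both obstructions occur for $D=I$, so they apply to any theorem valid for all tight frames.

For fixed $a$ and small $\gamma$, the number of solutions and the cost of finding them are at most quasi-polynomial for every tight frame. For $a=1$, the symplectic example attains the optimal exponent for the number of solutions asymptotically. For $a=k$, a gap remains between Theorem 5 and the bound in Remark 8. It would be interesting to know whether $\delta_k+\theta_{k,k}\le1+\gamma$ permits exponentially many sparse solutions.
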